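# Distributed Estimation of Market Beta from Marginal Order Statistics Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear tail model, the extreme value estimator of market beta needs to know which asset loss belongs with which market loss. This paper asks what can be done when each of $k$ machines reports only the two separately sorted columns of its $m$ observations. The marginal distributions do not identify beta. Nevertheless, under power-law bounds on the densities, with known tail indices whose difference $\Delta$ is not $1$, beta can be estimated uniformly consistently if and only if $\Delta<1$ or $k\to\infty$. We obtain the minimax rate for all $k$ and $m$, up to a factor $\sqrt{\log(km)}$ when the market index is $2$ or $\Delta=3$. For $\Delta=1$ we treat fixed $k$, known Pareto-type marginals and a known bounded error law. There is then an explicit critical beta: a beta drawn uniformly from an interval above it can be estimated consistently, and one drawn from an interval below it cannot.

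## Keywords

Heavy Tail, Market Beta, Distributed Statistical Inference, Broken Sample, Minimax Rate

## 1. Introduction

Distributed inference for extremes is motivated by institutions that can share summaries but not records. Chen, Li and Zhou (2022) [1] average Hill estimators across machines, and Daouia, Padoan and Stupfler [2] find optimal pooling weights. Zhu [3] carries the averaging idea over to market beta.

The underlying model is due to van Oordt and Zhou (2019) [4]. Let $X$ be a market loss and $Y$ an asset loss, with tail indices $\alpha_x$ and $\alpha_y$. In units where the crisis threshold equals $1$,

$$Y=\beta X+\varepsilon\quad\text{for } X>1, \tag{1.1}$$

where $\varepsilon$ is independent of $X$ given $X>1$. Nothing links $Y$ to $X$ when $X\le1$.

Suppose $n=km$ i.i.d. pairs are stored in $k$ machines with $m$ pairs each. The estimator in [3] is

$$\hat\beta_D=\frac1k\sum_{j=1}^k\hat\tau_j^{\,1/\hat\alpha_j}\,\frac{Y_j^{(d+1)}}{X_j^{(d+1)}}. \tag{1.2}$$

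Here superscripts denote decreasing order statistics, $\hat\alpha_j$ is the Hill estimator, and $d\hat\tau_j$ counts the observations that rank among the top $d$ in both coordinates. The formula rests on the condition $\alpha_y>\alpha_x/2$ of [4].

Every ingredient of (1.2) except $\hat\tau_j$ is a function of the two sorted columns. Only $\hat\tau_j$ requires the records to be linked. The objective of this paper is to decide whether the link is needed at all.

At the population level it is needed, since the law of $Y$ on $\{X\le 1\}$ can absorb a change of $\beta$ and leave both marginals unchanged. In a sample, however, the spacing pattern of the large market losses is hidden among the asset losses, dilated by $\beta$.

Samples with lost pairing are called broken samples. DeGroot and Goel (1980) [5] estimate a normal correlation from one. Bai and Hsing (2005) [6] compute the second moment of the likelihood ratio. Jiao, Wu and Xu [7] prove that a known joint law can be consistently distinguished from independence exactly when its $\chi^2$-information is infinite or its maximal correlation is $1$. This is the closest earlier result. In our model the $\chi^2$-information behaves like $\int^\infty x^{-(\alpha_x-\alpha_y)}dx$, so their criterion already points to the boundary $\alpha_x-\alpha_y=1$. It gives no rates, and it does not cover an unknown slope or unknown marginals. We will see that on the boundary it is not the right criterion for estimation.

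Among other related work, Gong, Wu and Xu [8] study detection and recovery of hidden coefficients in shuffled linear regression. Bi, Schmitzer and Stier [9] estimate a joint density from many broken batches. Durot and Mukherjee [10] and Azadkia and Balabdaoui [11] treat regression without links through deconvolution, which uses a relation between the marginals that (1.1) does not provide.

Fix $0<\alpha_y\le\alpha_x$ and $L\ge2$, and put $\Delta=\alpha_x-\alpha_y$. Let $\mathcal P$ be the class of laws satisfying (1.1) with $\beta\in[1/L,L]$ and

$$L^{-1}\le x^{\alpha_x+1}f_X(x)\le L,\qquad |f_X'(x)|\le Lx^{-\alpha_x-2}\qquad(x>1), \tag{1.3}$$

$$f_Y(y)\le L(1+|y|)^{-\alpha_y-1}\quad(y\in\mathbb R),\qquad P(|\varepsilon|>t\mid X>1)\le Lt^{-\alpha_y}\quad(t>0), \tag{1.4}$$

where $f_X$ and $f_Y$ are densities. An *estimator* is a function of the sorted $X$-values and the sorted $Y$-values of each machine. It may depend on $\alpha_x,\alpha_y,L$. No limit on communication is imposed.

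Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2. Main Innovations and Results

The new contributions are:

- An estimator that uses no links and no knowledge of the marginal or error laws beyond the class $\mathcal P$.
- A lower bound for all $k$ and $m$, valid even when the marginal and error laws are known.
- A sharp constant on the boundary $\Delta=1$, where detection is possible but estimation may not be.

For $u\ge1$ define

$$K(u)=\min\{nu^{-\alpha_x},\,ku^{1-\Delta}\},\qquad \delta_*=\min\Big\{\frac1{u\sqrt{K(u)}}:\ u\ge1,\ K(u)\ge1\Big\}. \tag{2.1}$$

To interpret this, note that about $nu^{-\alpha_x}$ market losses have size of order $u$. Each has up to about $mu^{-\alpha_y-1}$ false partners in its machine. The quantity $K(u)$ discounts the first number by the second whenever the second exceeds $1$. Then $\delta_*$ is the error of a regression on $K(u)$ linked points of size $u$, at the best level $u$.

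Let $u_*$ attain the minimum in (2.1), let $u_+$ be the largest $u$ with $K(u)\ge1$, and put $u_0=m^{1/(\alpha_y+1)}$. With $\varrho=k^{-1/2}m^{-(3-\Delta)/(2\alpha_y+2)}$, the value of $\delta_*$ is as follows.

| | $\alpha_x\le2$ | $\alpha_x>2$ |
|---|---|---|
| $\Delta<1$ | $n^{-1/\alpha_x}$ | $\varrho$ |
| $1<\Delta\le3$ | $\max\{n^{-1/\alpha_x},k^{-1/(\Delta-1)}\}$ | $\max\{\varrho,k^{-1/(\Delta-1)}\}$ |
| $\Delta>3$ | does not occur | $k^{-1/2}$ |

✓ The rate $\delta_*$ is attained.

**Theorem 2.1.** *Let $\Delta\ne1$ and $\eta>0$. There is $C=C(\alpha_x,\alpha_y,L,\eta)$ such that, for all $k,m\ge1$, some estimator satisfies*
$$\sup_{P\in\mathcal P}P(|\hat\beta-\beta|>C\delta_*)\le\eta .$$

✓ The rate $\delta_*$ cannot be improved.

**Theorem 2.2.** *Let $\Delta\ne1$ and $L\ge L_0(\alpha_x,\alpha_y)$. Suppose $\alpha_x\ne2$ and $\Delta\ne3$. There is $c>0$ such that, for all $k,m\ge1$, the class $\mathcal P$ contains two laws with the same marginals and the same error law for which every estimator satisfies*
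$$\max_P P(|\hat\beta-\beta|\ge c\delta_*)\ge1/4 .$$
*If $\alpha_x=2$ or $\Delta=3$, the same holds with $\delta_*$ replaced by $\delta_*/\sqrt{1+\log u_+}$.*

If $\Delta>1$ and $k$ is bounded, then $u_+$ is bounded and $\delta_*$ is bounded away from zero. Hence, for $\Delta\neq1$, $L\ge L_0$ and $n\to\infty$, **a uniformly consistent estimator exists if and only if $\Delta<1$ or $k\to\infty$.**

✓ The boundary $\Delta=1$.

Let $\alpha=\alpha_x>1$, and fix the following ingredients.

- $X$ has density $f_X(x)=a_xx^{-\alpha-1}$ on $(1,\infty)$ and equals $0$ otherwise.
- $f_Y$ is a positive continuous density with $f_Y(y)\sim a_yy^{-\alpha}$ as $y\to\infty$, where $a_y>0$.
- The error density $g$ is bounded and supported in $[-1,1]$.
- $J\subset(0,\infty)$ is a compact interval of positive length on which $\gamma_\beta(y):=\int_1^\infty f_X(x)g(y-\beta x)\,dx\le f_Y(y)/2$ for all $y$.

Let $P_\beta$ have density $f_X(x)g(y-\beta x)$ on $\{X>1\}$ and density $f_Y-\gamma_\beta$ on $\{X=0\}$. Its marginals do not depend on $\beta$. Put

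$$I(\beta)=\frac{a_x}{a_y}\,\beta^{\alpha}\int g^2 .$$

**Theorem 2.3.** *In this family, let $k$ be fixed, let $\beta$ be uniform on $J$, and allow estimators to depend on $f_X,f_Y,g,J$.*

*(i) If $kI>2$ on $J$, some estimator satisfies $\hat\beta-\beta\xrightarrow{P}0$ as $m\to\infty$.*

*(ii) If $kI<2$ on $J$, then*
$$\lim_{\delta\to0}\ \limsup_{m\to\infty}\ \sup_{\hat\beta}P(|\hat\beta-\beta|\le\delta)=0 .$$

The critical beta is therefore $\big(2a_y/(ka_x\int g^2)\big)^{1/\alpha}$. Both cases occur, since $a_x$ may be small and $g$ may be concentrated.

Every $P_\beta$ has infinite $\chi^2$-information, so by [7] it can be distinguished from independence even in case (ii). The obstacle is the search over $\beta$. The likelihoods at $\beta$ and $\beta'$ share the levels below $1/|\beta-\beta'|$, as in a log-correlated field. The constant $2$ is the analogue of the critical value for Gaussian multiplicative chaos (Kahane (1985) [12]), and our truncation argument follows Berestycki (2017) [13].

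We do not treat the equality $kI=2$, rates on the boundary, or adaptation to unknown tail indices.

## 3. Examples

The following are evaluations of (2.1). No simulation is reported.

### 3.1. Equal Tail Indices

The basic simulation design of [3] takes $X$ and $\varepsilon$ from Student's $t$-distribution with four degrees of freedom. It lies in $\mathcal P$ with $\alpha_x=\alpha_y=4$ for large $L$, and

$$\delta_*=k^{-1/2}m^{-3/10}=n^{-1/2}m^{1/5}.$$

Even one machine gives $n^{-3/10}$. For comparison, the rate stated in [3] for (1.2) is $(kd)^{-1/2}$ with $kd=O(n^\zeta)$ and $\zeta<2/7$. That is slower than $n^{-1/7}$, although (1.2) uses the links.

For fixed $n$, more machines give a smaller error, because machine membership retains part of the pairing.

### 3.2. Unequal Tail Indices

The conditions $\Delta<1$ and $\alpha_y>\alpha_x/2$ do not imply each other.

For $(\alpha_x,\alpha_y)=(4,2.5)$, the condition of [4] holds, but without links a bounded number of machines is not enough. Here $\delta_*=\max\{k^{-2},k^{-1/2}m^{-3/14}\}$.

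For $(\alpha_x,\alpha_y)=(1.5,0.6)$, the condition of [4] fails, but $\delta_*=n^{-2/3}$ for every $k$. This equals the minimax rate for fully linked data, which is the case $m=1$.

## 4. Proof

We need five lemmas. Constants $C,c$ do not depend on $k$, $m$ or the law in the class under discussion. Let $(X',Y')$ be an independent copy of $(X,Y)$. For a kernel $F$, write

$$F^\circ(x,y)=F(x,y)-EF(x,Y)-EF(X,y)+EF(X,Y').$$

For $i\ne j$, the variables $F^\circ(X_i,Y_j)$ are centered, and they are uncorrelated unless their index sets coincide. So for $N$ observations and $|c_{ij}|\le1$,

$$E\Big(\sum_{i\ne j}c_{ij}F^\circ(X_i,Y_j)\Big)^2\le2N^2EF(X,Y')^2. \tag{4.1}$$

**Lemma 4.1.** *Let $\Delta<1$ and $\eta>0$. For all large $n$, some estimator satisfies $|\tilde\beta-\beta|\le Cn^{-1/\alpha_x}$ with probability at least $1-\eta$, uniformly over $\mathcal P$.*

**Proof.** Fix an integer $r>1/(1-\Delta)$. Put $A=7L^2$, $w=cn^{1/\alpha_x}$ and $B_i=[A^iw,2A^iw]$ for $1\le i\le r$. Choose $c$ small and then $s$ large, so that with probability at least $1-\eta/2$ the following both hold:

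- every $B_i$ contains an $X$-value;
- every observation with $X>w$ has $|\varepsilon|\le s$.

This is possible by (1.3) and (1.4), since $nP(X>w)\le Cc^{-\alpha_x}$.

Call $b\in[1/L,L]$ *feasible* if for each $i$ there are $X_{a_i}\in B_i$ and $Y_{c_i}$, in any machines, with $|Y_{c_i}-bX_{a_i}|\le s$. Let $\tilde\beta$ be the smallest feasible value, or $1$ if there is none. On the event above, $\beta$ is feasible.

Suppose that on this event $b$ is feasible and $|b-\beta|>2s/w$. Then $c_i\ne a_i$. For large $n$, both $Y_{a_i}$ and $Y_{c_i}$ lie in $[A^iw/(2L),3LA^iw]$. These intervals are disjoint, so all $2r$ indices are distinct.

Round $b$ to a grid in $[1/L,L]$ of mesh $1/w$, which enlarges $s$ by at most $2A^r$. For each of the $O(w)$ grid points, the expected number of such index tuples is at most

$$\big(Cn^2w^{-\alpha_x}w^{-\alpha_y-1}\big)^r\le Cw^{-r(1-\Delta)}.$$

The sum over the grid tends to zero. $\square$

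Choose $\sigma\ge160L$ with $L\sigma^{-\alpha_y}\le1/4$. Let $\psi$ be the odd function equal to $(\min\{t,4\sigma-t\})_+$ for $t\ge0$, and let $v(x)=(\min\{x-1,2-x\})_+$. Put

$$F(x,y)=v(x/u)\psi(y-bx),\qquad p_u=Ev(X/u)\asymp u^{-\alpha_x},\qquad M_u(b)=EF(X,Y)/p_u .$$

Let $\hat p_u$ be the sample mean of $v(X/u)$. We estimate $EF(X,Y)$ by a statistic $\hat A$ that does not depend on the pairing.

If $k=1$, let $\hat A=m^{-1}\sum_{i,j}F(X_i,Y_j)$.

If $k\ge2$, group the machines in twos, omitting one if $k$ is odd. Let $\hat A$ be the average over the groups of

$$\frac1{2m}\sum_{i,j}c_{ij}F(X_i,Y_j),\qquad c_{ij}=\begin{cases}1,& i,j\text{ in the same machine},\\ -(1-1/m),&\text{otherwise.}\end{cases}$$

Set $\hat M_u(b)=\hat A/\hat p_u$, or $0$ if $\hat p_u=0$.

**Lemma 4.2.** *Let $u\ge1$ and $|b-\beta|\le80L/u$. Suppose $k\ge2$ or $u\ge u_0$. Then, for $0<z\le L$,*
$$P(|\hat M_u(b)-M_u(b)|>z)\le \frac{C}{z^2K(u)}.$$

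**Proof.** Either $b\ge1/(2L)$ or $u\le160L^2$. In both cases

$$EF(X,Y)^2\le Cu^{-\alpha_x},\qquad EF(X,Y')^2\le Cu^{-\alpha_x-\alpha_y-1}.$$

Let $k\ge2$. The off-diagonal entries $c_{ij}$ sum to zero in every row and column, so $F$ may be replaced by $F^\circ$ in the terms with $i\ne j$. Thus $\hat A$ is unbiased, and (4.1) gives

$$E(\hat A-p_uM_u(b))^2\le\frac Ck\Big(\frac{u^{-\alpha_x}}m+u^{-\alpha_x-\alpha_y-1}\Big)\le\frac{Cp_u^2}{K(u)}. \tag{4.2}$$

Let $k=1$, so that $m\le u^{\alpha_y+1}$. The lemma is trivial for $u\le160L^2$, so assume $b\ge1/(2L)$. The function $v(\cdot/u)f_X$ has Lipschitz constant at most $Cu^{-\alpha_x-2}$, and $\int\psi=0$. Hence

$$|EF(X,y)|\le Cu^{-\alpha_x-2}1_{\{y\ge bu-4\sigma\}},\qquad |EF(x,Y)|\le Cu^{-\alpha_y-1}1_{\{u\le x\le2u\}}.$$

The linear and constant terms in the decomposition of $F$ therefore add to the mean squared error at most

$$C\big(mu^{-2\alpha_x-\alpha_y-4}+mu^{-\alpha_x-2\alpha_y-2}+m^2u^{-2\alpha_x-2\alpha_y-4}\big)\le Cu^{-\alpha_x-\alpha_y-1}.$$

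So (4.2) holds again.

Finally, $\operatorname{Var}\hat p_u\le Cp_u^2/K(u)$ and $|M_u(b)|\le2\sigma$. Apply Chebyshev's inequality to the numerator and the denominator. $\square$

Define the *$(\ell,u)$-step* as follows. It maps $b_0$ to the largest $b\in\ell\mathbb Z$ such that $|b-b_0|\le6\ell$ and $\hat M_{8u}(b)>\hat M_u(b)$. If there is no such $b$, it leaves $b_0$ unchanged.

**Lemma 4.3.** *Let $1\le u\le L/\ell$, and suppose $k\ge2$ or $u\ge u_0$. Outside an event of probability at most $C/(\ell^2u^2K(u))$, the $(\ell,u)$-step maps every $b_0$ within $4\ell$ of $\beta$ to a point within $2\ell$ of $\beta$.*

**Proof.** The function $\psi$ is $1$-Lipschitz and is the identity on $[-2\sigma,2\sigma]$. So for $0<|s|\le\sigma$,
$$\tfrac12\le E[\psi(\varepsilon+s)-\psi(\varepsilon)\mid X>1]/s\le1 .$$

Let $0<|b-\beta|\le10\ell$. Then $|\beta-b|X\le\sigma$ for $1<X\le16u$, and therefore

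$$\frac{M_{8u}(b)-M_u(b)}{\beta-b}\ge\frac{8u}2-2u=2u .$$

Apply Lemma 4.2 with $z=u\ell/2$, at levels $u$ and $8u$, to the at most $20$ points $b\in\ell\mathbb Z$ with $\ell\le|b-\beta|\le10\ell$. Outside the stated event, $\hat M_{8u}(b)-\hat M_u(b)$ has the sign of $\beta-b$ at all of them. The step then accepts the grid point in $(\beta-2\ell,\beta-\ell]$ and rejects every candidate at or above $\beta+\ell$. $\square$

We turn to the tools for the lower bounds. Consider a law with density $1+\kappa(x,y)$ relative to the product of its marginals. Let $T$ be the integral operator with kernel $\kappa$, and let $h=\|\kappa\|_2^2$.

For a broken sample of size $N$, let $\Lambda$ be the likelihood ratio against independence. Write $E_0$ for expectation under independence, and put $D_N=E_0\Lambda\log\Lambda$. Primes refer to a second law with the same marginals. The second moment calculation below is that of [6, 7].

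**Lemma 4.4.** *(a) With $t_r=\operatorname{tr}(TT'^*)^r$, we have $E_0\Lambda\Lambda'\le\exp\big(\sum_{r\ge1}|t_r|/r\big)$.*

*(b) If $h\le1/2$, then $E_0(\Lambda-1)^2\le2h$ and $D_N\le\min\{2,N\}h$.*

*(c) If also $|\kappa|\le B$, then, with an absolute constant $C_0$,*
$$D_N\le h/2+C_0h^{3/2}+C_0\min\{1,\sqrt{B/N}\}.$$

**Proof.** Expanding the product gives

$$\Lambda=\frac1{N!}\sum_{\pi}\prod_i\big(1+\kappa(X_i,Y_{\pi(i)})\big)=\sum_{l=0}^N\Lambda_l,\qquad \Lambda_l=\frac{(N-l)!}{N!}\sum_{\mathcal M}\prod_{(i,j)\in\mathcal M}\kappa(X_i,Y_j),$$

where $\mathcal M$ runs over the matchings of size $l$. Since $\kappa$ is centered in each variable, matchings with different vertex sets are orthogonal. Hence

$$E_0\Lambda_l\Lambda_l'=\frac1{l!}\sum_{\pi\in S_l}\ \prod_{\text{cycles }c\text{ of }\pi}t_{|c|}.$$

The exponential formula for cycles gives (a).

If $T'=T$, then $t_r\le h^r$, so $E_0\Lambda_l^2\le h^l$. This gives $D_N\le E_0(\Lambda-1)^2\le2h$. Revealing the pairing gives $D_N\le Nh$, which proves (b).

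For (c), we may assume $B\le N$. Write $z=\Lambda-1=\Lambda_1+\mathcal R$, so that $E_0\Lambda_1^2=h$ and $E_0\mathcal R^2\le2h^2$. We use

$$(1+z)\log(1+z)-z\le z^2/2+\min\{|z|,1\}^3\le z^2/2+8|\Lambda_1|^3+4\mathcal R^2 .$$

In the fourth moment of $\Lambda_1=N^{-1}\sum_{i,j}\kappa(X_i,Y_j)$, the indices on each side must be all equal or form two pairs. Since $1+\kappa$ is a conditional density in either variable, the integral of $\kappa^2$ in either variable is at most $2B$. Therefore

$$E_0\Lambda_1^4\le9h^2+12hB/N+hB^2/N^2 .$$

Now use $E_0|\Lambda_1|^3\le(hE_0\Lambda_1^4)^{1/2}$. $\square$

We will decompose each law into *classes* indexed by a label $W$, so that the laws of $(X,W)$ and $(Y,W)$ are the same under all hypotheses. We then reveal the two sorted columns of each class in each machine, which can only help an estimator.

The class sizes have the same law under all hypotheses, and given the sizes the classes are independent. Let $Q$ be the law of the revealed data when $X$ and $Y$ are independent given $W$. The likelihood ratio against $Q$ is the product of the ratios $\Lambda$ of the classes. Conditioning on such a label is a standard device in communication complexity [14].

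A *tail class* is specified by a set $B\subset(1,\infty)$ and an integrable function $\nu$. It has density $f_X(x)g(y-\beta x)$ on $\{X\in B\}$ and density $\nu-\gamma$ on $\{X=0\}$, where $\gamma(y)=\int_Bf_X(x)g(y-\beta x)\,dx$. Its marginals do not depend on $\beta$. We apply Lemma 4.4 after normalizing it to a probability law.

**Lemma 4.5.** *Suppose $\gamma,\gamma'\le\rho\nu$ for two slopes $\beta,\beta'$, where $\rho\le1/2$. Then $\|T\|_{\rm op}^2\le\rho$, and*

$$-2\rho\le t_1-H(\beta,\beta')\le0,\qquad H(\beta,\beta')=\int_Bf_X(x)\int\frac{g(y-\beta x)g(y-\beta'x)}{\nu(y)}\,dy\,dx .$$

*In particular, $h\le H(\beta,\beta)$.*

**Proof.** Given $Y$, the variable $X$ is drawn with probability $1-\rho$ as $0$, and with probability $\rho$ as some variable $\tilde X$. For square integrable $\xi$,
$$\operatorname{Var}E[\xi(X)\mid Y]\le\rho^2\operatorname{Var}\xi(\tilde X)\le\rho\operatorname{Var}\xi(X).$$
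This is the first claim.

With $\mu=\int\nu$ and $t=\int\gamma=\int\gamma'\le\rho\mu$, direct integration gives

$$t_1=H(\beta,\beta')+\int\frac{(\nu-\gamma)(\nu-\gamma')}{(\mu-t)\nu}-1=H(\beta,\beta')-\frac{t-\int\gamma\gamma'/\nu}{\mu-t}.$$

The last fraction lies in $[0,2\rho]$. $\square$

**Proof of Theorem 2.1.** We apply Lemma 4.3 with $\ell_j=2^{-j}\ell_0$ for all $j\ge0$ such that $\ell_j\ge R\delta_*$, where $R$ is a large constant. If the starting point is within $4\ell_0$ of $\beta$ and no step fails, the final error is at most $4R\delta_*$.

*Case $\Delta<1$.* Bounded $n$ is handled by enlarging $C$. If $\alpha_x\le2$, Lemma 4.1 is the assertion.

If $\alpha_x>2$, then $u_*=u_0\le n^{1/(\alpha_y+1)}=o(n^{1/\alpha_x})$. Start from $\tilde\beta$, take $\ell_0=L/u_0$, and use $u=u_0$ in every step. The probability that some step fails is at most $C\sum_j(\delta_*/\ell_j)^2\le CR^{-2}$.

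*Case $\Delta>1$.* If $k=1$, then $\delta_*=1$ and there is nothing to prove. Otherwise start from $1$, take $\ell_0=L$, and use the level $u^{(j)}=\min\{u_*,L/\ell_j\}$ in step $j$.

Put $\theta=\min\{\Delta-1,2\}$. The function $u^\theta K(u)$ is nonincreasing, and $K(u_*)=(u_*\delta_*)^{-2}\ge(u_*\delta_*)^{-\theta}$. For either value of $u^{(j)}$, it follows that

$$\ell_j^2\,(u^{(j)})^2K(u^{(j)})\ge(\ell_j/\delta_*)^\theta .$$

The probability that some step fails is at most $CR^{-\theta}$. $\square$

**Proof of Theorem 2.2.** *Construction.* Convolve a density proportional to $(1+t^2)^{-(\alpha_x+3)/2}$ with an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. The result $\varphi$ is even, $\varphi(t)\asymp(1+|t|)^{-\alpha_x-3}$, and $|\varphi'|\le C\varphi$. With $g=\varphi*\varphi$, Poisson summation gives

$$\sum_{w\in\mathbb Z}\varphi(x-w)=1,\qquad\sum_{w\in\mathbb Z}\varphi(x-w)\varphi(y-w)=g(y-x). \tag{4.3}$$

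Let $f_X(x)=ax^{-\alpha_x-1}$ on $(1,\infty)$, and let $X=0$ otherwise. Put $U=Ru_+$, with $R$ a large constant, and let $0<\delta\le1/U$. For $e\in\{0,\delta\}$ we build a law $P_e$ with slope $1+e$ from three kinds of classes.

1. *Label $w\in\mathbb Z$.* Put $s_w=a'(1+|w|)^{-\alpha_y-1}$ and $r_w=\int_1^Uf_X(x)\varphi(x-w)\,dx$. On $\{1<X\le U\}$ the class has density $f_X(x)\varphi(x-w)\varphi(y-w-ex)$. On $\{X=0\}$ it has density
$$(r_w+s_w)\varphi(y-w)-\int_1^Uf_X(x)\varphi(x-w)\varphi(y-w-ex)\,dx .$$

2. *Label $\infty$.* This is the tail class with $B=(U,\infty)$, slope $1+e$ and $\nu(y)=a'(U+|y|)^{-\alpha_y-1}$.

3. *One further label* carries the remaining mass, with $X=0$ and $Y\sim\varphi$.

We check that these are valid laws. Since $1+|w|\le2x(1+|x-w|)$, we have $r_w\le C(a/a')s_w$. Since $\delta x\le1$ for $x\le U$,

$$|\varphi(y-w-ex)/\varphi(y-w)-1|\le C\delta x\le C. \tag{4.4}$$

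For $x>U$ we have $U+|y|\le3x(1+|y-(1+e)x|)$. So the class $\infty$ satisfies $\gamma\le C(a/a')\nu$, and if $\Delta>1$, Lemma 4.5 gives

$$h_\infty\le C\int_U^\infty x^{-\Delta}dx\le CU^{1-\Delta}. \tag{4.5}$$

Choose $a'$ small and then $a/a'$ small. All densities are then nonnegative, and the first two kinds of classes have total mass at most $1$.

By (4.3), $P_e$ satisfies (1.1) with error density $g$. The laws of $(X,W)$ and $(Y,W)$ do not depend on $e$, and $f_Y(y)\asymp(1+|y|)^{-\alpha_y-1}$. Thus $P_0,P_\delta\in\mathcal P$ for $L\ge L_0$.

*The class $\infty$.* Let $\tilde P_e$ be $P_e$ with $X$ and $Y$ made independent within the class $\infty$. We use the same symbols for the laws of the revealed data.

For one observation, the total variation distance between $P_e$ and $\tilde P_e$ is at most $2P(X>U)$. For all the data it is therefore at most $CnU^{-\alpha_x}$. If $\Delta>1$, it is also at most $C(kU^{1-\Delta})^{1/2}$, by (4.5), Lemma 4.4(b) and Pinsker's inequality.

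Now $u_+=n^{1/\alpha_x}$ if $\Delta<1$, and $u_+=\min\{n^{1/\alpha_x},k^{1/(\Delta-1)}\}$ if $\Delta>1$. So for large $R$ the distance is at most $1/8$.

*The classes $w\in\mathbb Z$.* Under $P_0$ the coordinates are independent within each such class, so $\tilde P_0=Q$.

Under $P_\delta$, put $V_w=\int_1^Ux^2f_X(x)\varphi(x-w)\,dx$. By (4.4), $|\kappa(x,y)|\le C\delta x$ for $1<x\le U$. By the Cauchy–Schwarz inequality, $|\kappa(0,y)|\le C\delta\sqrt{r_wV_w}/s_w$. Hence

$$h_w\le\frac{C\delta^2V_w}{r_w+s_w}\le\frac{Cr_w}{s_w}\le\frac12 ,$$

after decreasing $a/a'$ if necessary.

The class has expected size $m(r_w+s_w)$ in each machine. Lemma 4.4(b) and the bound $\sum_w\varphi(x-w)/s_w\le Cx^{\alpha_y+1}$ give

$$\mathrm{KL}(\tilde P_\delta\|Q)\le Ck\delta^2\sum_wV_w\min\{m,1/s_w\}\le C\delta^2\int_1^Ux^2K(x)\,\frac{dx}x .$$

The function $x^2K(x)=\min\{nx^{2-\alpha_x},kx^{3-\Delta}\}$ is at most $C\delta_*^{-2}$ on $[1,U]$. If neither exponent vanishes, the integral is at most $C\delta_*^{-2}$. Otherwise it is at most $C\delta_*^{-2}(1+\log u_+)$.

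Take $\delta=c\delta_*$ in the first case and $\delta=c\delta_*/\sqrt{1+\log u_+}$ in the second. Since $\delta_*\le1/u_+$, a small $c$ ensures both $\delta\le1/U$ and $\mathrm{TV}(\tilde P_\delta,Q)\le1/4$.

Altogether $\mathrm{TV}(P_0,P_\delta)\le1/2$. Under one of the two laws, any estimator therefore errs by at least $\delta/2$ with probability at least $1/4$. $\square$

**Proof of Theorem 2.3(i).** For large $U$ put $U_0=\log U$, and take a grid of $O(U)$ points in $J$ with mesh at most $1/U$. For $b$ in the grid define the bounded kernel and the statistic

$$F_b(x,y)=1_{\{U_0<x\le U\}}\frac{g(y-bx)}{f_Y(y)},\qquad S_b=\sum_{\text{machines}}\frac1m\sum_{i,j}F_b^\circ(X_i,Y_j).$$

Let $\hat\beta_U$ maximize $S_b/\sqrt{I(b)}$.

Fix $\beta$ and $U$, and let $m\to\infty$. We use the law of large numbers for the terms with $i=j$, and the limit theorem for degenerate U-statistics [15, Section 5.5.2] for the others. They give

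$$S_b\xrightarrow{d}k\bar F_b+G_b,\qquad\bar F_b=EF_b^\circ(X,Y).$$

Here $G_b$ is a sum of $k$ independent copies of $\sum_l\lambda_l(\xi_l^2-1)$. The $\xi_l$ are independent standard normal variables, and the $\lambda_l$ are the eigenvalues on $L^2(P_\beta)$ of the kernel $\frac12\{F_b^\circ(x,y')+F_b^\circ(x',y)\}$.

Now let $U\to\infty$. All estimates below are uniform in $b$.

*The mean.* We have

$$\bar F_b=\int_{U_0}^Uf_X(x)\int\frac{g(y-\beta x)g(y-bx)}{f_Y(y)}\,dy\,dx-P(U_0<X\le U).$$

Thus $\bar F_b\le0$ if $|b-\beta|>2/U_0$. If $|b-\beta|\le1/U$, then $\bar F_b=(I(\beta)+o(1))\log U$. This follows from the continuity of translation in $L^2$ for $x\le U/U_0$, while the range $x>U/U_0$ contributes $O(\log U_0)$.

*The fluctuation.* In the same way, $EF_b(X,Y')^2=(I(b)+o(1))\log U$. For every slope in $J$, we have $\sup_yP(X>U_0\mid Y=y)\le C/U_0$. Schur's test applied to $F_b$ then gives $\max_l|\lambda_l|\le CU_0^{-1/2}$. Moreover,

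$$2\sum_l\lambda_l^2=EF_b^\circ(X,Y')^2+EF_b^\circ(X,Y')F_b^\circ(X',Y).$$

Conditioning on $(Y,Y')$ and applying the Cauchy–Schwarz inequality twice bounds the last term by

$$E\big(E[F_b(X,Y')\mid Y,Y']\big)^2\le CU_0^{-1}EF_b(X,Y')^2 .$$

Since $\log Ee^{s\lambda(\xi^2-1)}\le s^2\lambda^2/(1-2|s\lambda|)$, we obtain for bounded $s$

$$\log Ee^{sG_b}\le(1+o(1))\,ks^2I(b)(\log U)/2 .$$

*Conclusion.* Choose $t$ with $2<t^2<k\min_JI$. Chernoff's bound gives
$$P\big(G_b\ge t\sqrt{kI(b)}\log U\big)\le U^{-t^2/2+o(1)}.$$
The sum of these bounds over the grid tends to zero.

At the grid point nearest to $\beta$, on the other hand,
$$\frac{k\bar F_b+G_b}{\sqrt{kI(b)}}=\big(\sqrt{kI(\beta)}+o_P(1)\big)\log U .$$

Therefore $\limsup_mP_\beta(|\hat\beta_U-\beta|>2/U_0)\to0$ as $U\to\infty$. By Fatou's lemma and dominated convergence, the same holds after averaging over $\beta$. Let $U=U(m)$ tend to infinity slowly enough. $\square$

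**Proof of Theorem 2.3(ii).** By compactness, it suffices to treat a neighborhood $J_0\subset J$ of a given point $\beta_0\in J$. Choose $I'>I(\beta_0)$ and $\theta<1$ with $kI'/2<\theta$.

*Classes.* Take $\zeta>0$ small and then $x_1$ large, with $\beta_0\zeta^2x_1\ge1$. Put

$$J_0=J\cap[\beta_0(1-\zeta^2),\beta_0(1+\zeta^2)],\qquad x_i=x_1(1+\zeta)^{i-1}.$$

Define

$$B_0=(1,x_1),\qquad A_0=(-\infty,\beta_0(1+2\zeta^2)x_1],$$
$$B_i=[x_i,x_{i+1}),\qquad A_i=[\beta_0(1-2\zeta^2)x_i,\ \beta_0(1+2\zeta^2)x_{i+1}]\quad(i\ge1).$$

Every $y$ lies in one or two of the sets $A_i$. Put $\nu_i=f_Y1_{A_i}/\sum_j1_{A_j}$.

For $\beta\in J_0$, $x\in B_i$ and $|y-\beta x|\le1$, we have $y\in A_i$. So the tail classes $(B_i,\nu_i)$ decompose $P_\beta$. Lemma 4.5 applies with $\rho_0=1/2$, and with $\rho_i=C/x_i$ for $i\ge1$.

The overlaps of the sets $A_i$ affect only a fraction $O(\zeta)$ of each $B_i$, $i\ge1$. For small $\zeta$ and large $x_1$, it follows that

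$$h_i\le\bar h:=I'\log(1+\zeta)\le\tfrac12\quad(i\ge1),\qquad h_0\le C .$$

We also take $\zeta$ and $\omega>0$ so small that

$$k(\bar h/2+C_0\bar h^{3/2})+2\omega\le\theta\log(1+\zeta). \tag{4.6}$$

From now on, constants may depend on $\zeta,x_1,\omega,k$. For $i\ge1$, class $i$ has mass $\mu_i\asymp x_i^{1-\alpha}$, and its kernel satisfies $|\kappa|\le Cx_i$.

Let $Z_j(\beta)$ be the product of the likelihood ratios of the classes $0,\dots,j$ over all machines, and let $Z(\beta)=Z_\infty(\beta)$. Only finitely many classes are nonempty. Define

$$\mathcal G_\beta=\{Z_j(\beta)\le Rx_{j+1}^\theta\text{ for all }j\ge0\}.$$

*The truncation is harmless.* We claim that

$$\lim_{R\to\infty}\limsup_{m\to\infty}\sup_{\beta\in J_0}P_\beta(\mathcal G_\beta^c)=0. \tag{4.7}$$

Condition on the class sizes. Under $P_\beta$, the log-likelihood ratios of the classes are independent. Their second moments are bounded, because $x\log^2x\le(x-1)^2$ and $E_0\Lambda^2\le e^{2h_i}$ by Lemmas 4.4(a) and 4.5.

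By the Hájek–Rényi inequality, the centered sum over the classes $0,\dots,j$ of all machines is at most $r+\omega j$ for every $j$, except with probability at most $C\sum_{j\ge0}(r+\omega j)^{-2}$. This bound tends to zero as $r\to\infty$.

It remains to bound the conditional means. The mean of class $0$ is bounded. Consider class $i\ge1$ in one machine, with size $N_i\sim\mathrm{Bin}(m,\mu_i)$, and put

$$e_i=(D_{N_i}-\bar h/2-C_0\bar h^{3/2})_+\le1 .$$

Lemma 4.4(c) and $E(N_i+1)^{-1}\le1/(m\mu_i)$ give $Ee_i\le C(x_i^\alpha/m)^{1/2}$.

For a second bound, note that $P(X>1)\le\rho_i$ within the class, and that $1+\kappa(0,y)\le(1-\rho_i)^{-1}$. The divergence of one linked observation is therefore at most $Cx_i^{-1}\log x_i$. Revealing the pairing gives $Ee_i\le Cmx_i^{-\alpha}\log x_i$.

Since the $x_i$ grow geometrically, these three bounds yield

$$\sum_iEe_i=O(\log\log m),\qquad\sum_{i:\,x_i^{\alpha}\le\sqrt m}Ee_i=O(m^{-1/4}).$$

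Indices outside the second sum satisfy $i\ge c\log m$. By Markov's inequality, with probability tending to one, the sum of $e_1,\dots,e_j$ over all machines is at most $1+\omega j$ for every $j$.

Together with (4.6), this gives $\log Z_j(\beta)\le C+r+\theta j\log(1+\zeta)$ for all $j$, outside the exceptional events. This proves (4.7).

*Second moment.* For $\beta\ne\beta'$ in $J_0$, let $j\ge0$ be the smallest index with $|\beta-\beta'|x_{j+1}>2$. In every class $i>j$ we have $H(\beta,\beta')=0$. Lemma 4.5 then gives

$$|t_1|\le2\rho_i,\qquad |t_r|\le\rho_i^{r-1}\bar h\quad(r\ge2).$$

By Lemma 4.4(a), $E_0\Lambda\Lambda'\le e^{3\rho_i}$ in these classes, and $\sum_i\rho_i<\infty$.

On $\mathcal G_\beta$, bound $Z_j(\beta)$ by $Rx_{j+1}^\theta$. Given the class sizes, the classes are independent under $Q$, and $Z_j(\beta')$ has mean $1$. Hence

$$E_Q\big[Z(\beta)1_{\mathcal G_\beta}Z(\beta')\big]\le CRx_{j+1}^\theta\le CR|\beta-\beta'|^{-\theta}.$$

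For any estimator, the Cauchy–Schwarz inequality now gives

$$\begin{aligned}\int_{J_0}P_\beta(|\hat\beta-\beta|\le\delta,\ \mathcal G_\beta)\,d\beta&=E_Q\int_{J_0\cap[\hat\beta-\delta,\hat\beta+\delta]}Z(\beta)1_{\mathcal G_\beta}\,d\beta\\&\le\Big(CR\iint_{\beta,\beta'\in J_0,\ |\beta-\beta'|\le2\delta}|\beta-\beta'|^{-\theta}\,d\beta\,d\beta'\Big)^{1/2}\\&\le C(R\delta^{1-\theta})^{1/2}.\end{aligned}$$

Let $m\to\infty$, then $\delta\to0$, and finally $R\to\infty$, using (4.7). $\square$
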